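# Calmness of partially perturbed linear systems with an arbitrary convex abstract constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compute the calmness modulus of the feasible set mapping of a finite linear inequality system with a fixed abstract constraint $x\in C$, where $C\subset\mathbb R^n$ is any closed convex set. Cánovas, Hall, López and Parra did this for locally polyhedral $C$, and suggested that directional limiting subdifferentials might remove that assumption. We show that they do not, and that an exact formula is obtained when directions are replaced by orthonormal frames of length at most $n$. For $n\ge3$ this length cannot be reduced, and the modulus is not determined by the Taylor series of smooth functions describing $C$. We also give formulas involving only the nominal point in two non-polyhedral cases. The first covers all planar sets, as well as the intersection of a smooth convex set with a polyhedron meeting its interior. The second covers products of semidefinite and second-order cones under a rank condition on the active constraints, which is sharp for semidefinite blocks. It extends to pointwise convex constraints in $L^p$, $1<p<\infty$, over a finite nonatomic measure.

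## 1 Introduction

We deal with the system

$$\{x\in C;\ a_t'x\le b_t,\ t\in I\},\tag{1}$$

in the variable $x\in\mathbb R^n$. Here $I$ is finite and nonempty, $C$ is a nonempty closed convex set which is never perturbed, and the coefficients $(a,b)=(a_t,b_t)_{t\in I}$ vary around a nominal value $(\bar a,\bar b)$. We write $\mathcal F(a,b)$ for the solution set of (1). The mapping $\mathcal F_{\bar a}:=\mathcal F(\bar a,\cdot)$ corresponds to right-hand side (RHS) perturbations.

Our purpose is to compute the calmness moduli of these mappings at a point $\bar x\in\mathcal F(\bar a,\bar b)$. The closest antecedent is the paper of Cánovas, Hall, López and Parra [7], which extends the case $C=\mathbb R^n$ of [9]. It assumes that $C$ is *locally polyhedral*, that is, $\mathbb R_+(C-x)$ is closed for every $x\in C$. Let $m(d)$ be the maximum of $\bar a_t'd$ over the indices active at $\bar x$, and let $I(d)$ be the set of those attaining it. Then [7, Theorem 3 and Corollary 1] give

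$$\operatorname{clm}\mathcal F_{\bar a}(\bar b,\bar x)=\Big(\inf_{d\in T_C(\bar x),\ m(d)>0}\operatorname{dist}_*\big(0,\operatorname{conv}\{\bar a_t,\ t\in I(d)\}+(N_C(\bar x)\cap d^\perp)\big)\Big)^{-1}.\tag{2}$$

The assumption excludes Euclidean balls and the usual cones of nonlinear conic programming. In [7, Remark 2], arbitrary closed convex sets are left for further research, with directional limiting subdifferentials proposed as a possible tool.

Related results are available for finite-valued functions. Estimates for outer limits of subdifferentials are given in [8, 12]. Li, Meng and Yang [17] show that the analogue of (2) is a lower estimate for regular locally Lipschitz functions. It is exact for convex ones when the Abadie condition holds and the solution set locally coincides with its tangent cone. Han [14] obtains the exact constant when the residual grows linearly in every tangent direction. Camacho [6] states a second-order formula for a different model, in which all the inequalities are $C^2$, convex and perturbed. General characterizations of convex error bounds, such as [1, 16, 22], require examining the whole system at the points around $\bar x$.

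The contributions of the present paper are the following.

* Theorem 2 gives the exact modulus, and a characterization of calmness, for **every** closed convex $C\subset\mathbb R^n$, with no constraint qualification. The linear constraints enter through a finite lexicographic test. The set $C$ enters through limiting normal cones along frames, which do not depend on $(\bar a,\bar b)$. Frames of length one produce (2).
* Proposition 1 shows that (2) is valid for all systems and all feasible points only if $C$ is locally polyhedral. Theorem 3 shows that, for $n\ge 3$, frames of length $n$ are needed and no formula in terms of derivatives at $\bar x$ exists, even for one constraint satisfying the Slater condition.
* Theorems 4 and 6 give formulas that use only the cone $\mathbb R_+(C-\bar x)$ and the active coefficients. Theorem 4 requires a smoothness property of $C$, and nothing of the linear system. Theorem 6 applies to products under a condition on the dimensions of faces, and covers the semidefinite cone when the rank of the nominal matrix is at least the number of independent active constraints. Theorem 7 extends it to nonatomic $L^p$ spaces.

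Several tools are borrowed. Frames of sequences are the Frenet frames of Cabrer and Mundici [5], and the test applied to them is a lexicographic differentiation in the sense of Nesterov [19]. Directional limiting normal cones, the case of length one, are studied in [3, 13]. Section 4 localizes the extreme point argument of Dubins [11], Barvinok [2] and Pataki [20].

The paper is organized as follows. Section 2 collects notation and tools. Section 3 contains the general formula, its optimality, the first explicit case and the perturbation of all coefficients. Section 4 treats conic and pointwise constraints, and Section 5 gives conclusions.

## 2 Notation and preliminaries

The space $\mathbb R^n$ carries an arbitrary norm $\|\cdot\|$. Its dual norm is $\|\cdot\|_*$, with associated distance $\operatorname{dist}_*$. Orthogonality and $|\cdot|$ refer to the usual scalar product. We adopt the conventions $\inf\emptyset=+\infty$, $1/0=+\infty$, $1/(+\infty)=0$, $\operatorname{cone}\emptyset=\{0\}$ and $X+\emptyset=\emptyset$.

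### 2.1 Tools of convex analysis

For a closed convex set $X$ and $\bar x\in X$, let $R_X(\bar x):=\mathbb R_+(X-\bar x)$ be the cone of feasible directions. Its closure is the tangent cone $T_X(\bar x)$, and its negative polar is the normal cone $N_X(\bar x)$. The mapping $N_X$ has a closed graph and is empty-valued outside $X$. The indicator function of $X$ is $\delta_X$.

**Lemma 1.** *Let $X$ be closed and convex, and let $\bar x\in X$.*

(i) *If $K\subset R_X(\bar x)$ is a polyhedral cone, then $\bar x+h\in X$ for every sufficiently small $h\in K$.*

(ii) *If $\bar x+h\in X$, then $N_X(\bar x)\cap h^\perp\subset N_X(\bar x+h)$. Equality holds if $\bar x+2h\in X$.*

(iii) *If $d\in\operatorname{int}T_X(\bar x)$, then $\bar x+\lambda d\in\operatorname{int}X$ for all small $\lambda>0$.*

**Proof.** (i) Scale finitely many generators of $K$ so that they lie in $X-\bar x$. The convex hull of these generators and the origin is a neighborhood of $0$ in $K$.

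(ii) (Cf. [7, Lemma 1].) If $v'h=0$, the inequalities expressing that $v$ is normal at $\bar x$ and at $\bar x+h$ coincide. If $\bar x+2h\in X$, every normal at $\bar x+h$ is orthogonal to $h$.

(iii) By convexity, $\operatorname{int}T_X(\bar x)=\operatorname{int}R_X(\bar x)$. Apply (i) to the cone generated by a small cube centered at $d$. ∎

A *frame of length $k$* is an orthonormal tuple $\mathbf d=(d_1,\dots,d_k)$, with $1\le k\le n$. We write $x^r\to_{\mathbf d}\bar x$ when

$$x^r=\bar x+\sum_{i=1}^k\lambda_i^rd_i+o(\lambda_k^r),\qquad \lambda_i^r>0,\quad\lambda_1^r\to0,\quad\lambda_{i+1}^r/\lambda_i^r\to0.\tag{3}$$

The *normal cone to $X$ at $\bar x$ along $\mathbf d$* is the possibly empty set

$$N_X(\bar x;\mathbf d):=\{\lim\nolimits_r v^r\mid v^r\in N_X(x^r),\ x^r\to_{\mathbf d}\bar x\}.$$

**Lemma 2** (cf. [5]). *If $x^r\to\bar x$ and $x^r\ne\bar x$ for all $r$, then some subsequence satisfies (3), with zero remainder, for some frame.*

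**Proof.** Put $h^r=x^r-\bar x$. Along a subsequence, $h^r/|h^r|\to d_1$ and $\lambda_1^r:=d_1'h^r>0$. The vectors $h^r-\lambda_1^rd_1$ lie in $d_1^\perp$ and are $o(\lambda_1^r)$. If they vanish along a subsequence, stop. Otherwise repeat the construction with these vectors inside $d_1^\perp$. The process ends after at most $n$ steps. ∎

For a proper lower semicontinuous (lsc) convex function $f$, we write $u\in\partial_\varepsilon f(x)$ when $f(x)$ is finite and $f(y)\ge f(x)+u'(y-x)-\varepsilon$ for all $y$. By the Brøndsted–Rockafellar theorem [4], if $u\in\partial_\varepsilon f(x)$ and $\varepsilon\le\beta\eta$ with $\beta,\eta>0$, there are $y$ and $w\in\partial f(y)$ such that $\|y-x\|\le\beta$ and $\|w-u\|_*\le\eta$. The following consequence plays for frames the role that [12, Lemma 1] plays for directions.

**Lemma 3.** *Let $f$ be proper, lsc and convex, and let $x^r$ satisfy (3). Suppose that $u^r\in\partial_{\varepsilon^r}f(x^r)$, $u^r\to u$ and $\varepsilon^r=o(\lambda_k^r)$. Then there are $y^r\to_{\mathbf d}\bar x$ and $w^r\in\partial f(y^r)$ with $w^r\to u$.*

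**Proof.** Take positive $\eta^r\to0$ with $\varepsilon^r\le(\eta^r)^2\lambda_k^r$. Apply the quoted theorem with $\beta=\eta^r\lambda_k^r$ and $\eta=\eta^r$. Since $y^r-x^r=o(\lambda_k^r)$, the points $y^r$ also satisfy (3). ∎

The next fact is known (see [13]). We include its short proof.

**Lemma 4.** *Let $|d|=1$. Then $N_X(\bar x;d)=N_X(\bar x)\cap d^\perp$ if $d\in T_X(\bar x)$, and $N_X(\bar x;d)=\emptyset$ otherwise.*

**Proof.** A sequence $x^r\to_d\bar x$ exists in $X$ exactly when $d\in T_X(\bar x)$. If $v^r\in N_X(x^r)$ and $v^r\to v$, then $v\in N_X(\bar x)$, so $v'd\le0$. The inequality $(v^r)'(x^r-\bar x)\ge0$ gives $v'd\ge0$.

Conversely, any $v\in N_X(\bar x)\cap d^\perp$ belongs to $\partial_{\varepsilon^r}\delta_X(x^r)$ with $\varepsilon^r=-v'(x^r-\bar x)=o(\lambda_1^r)$. Lemma 3 completes the proof. ∎

### 2.2 Calmness and error bounds

Let $\mathcal M$ be a multifunction between normed spaces and $\bar x\in\mathcal M(\bar y)$. Its *calmness modulus* $\operatorname{clm}\mathcal M(\bar y,\bar x)$ is the infimum of those $\kappa\ge0$ for which

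$$\operatorname{dist}(x,\mathcal M(\bar y))\le\kappa\|y-\bar y\|$$

for all $(y,x)$ in the graph of $\mathcal M$ close to $(\bar y,\bar x)$. The mapping is *calm* when this modulus is finite. The same infimum results from requiring $\operatorname{dist}(x,\mathcal M(\bar y))\le\kappa\operatorname{dist}(\bar y,\mathcal M^{-1}(x))$ for all $x$ close to $\bar x$; see [10, Section 3H].

**Theorem 1** ([1], [16, Theorem 1]). *Let $f$ be a proper lsc convex function on a Banach space, with $f(\bar x)=0$. The infimum of those $\kappa>0$ such that $\operatorname{dist}(x,[f\le0])\le\kappa[f(x)]_+$ around $\bar x$ equals*

$$\Big(\liminf_{x\to\bar x,\ f(x)>0}\operatorname{dist}_*(0,\partial f(x))\Big)^{-1}.$$

## 3 Calmness under an arbitrary convex abstract constraint

As in [7], we use the parameter norms $\max_t|b_t|$ and $\max_t\max\{\|a_t\|_*,|b_t|\}$. Fix $\bar x\in\mathcal F(\bar a,\bar b)$, and let $I_0:=\{t\in I\mid\bar a_t'\bar x=\bar b_t\}$. If $I_0=\emptyset$ both moduli are zero, so we assume $I_0\ne\emptyset$ from now on. Put

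$$m(h):=\max_{t\in I_0}\bar a_t'h,\qquad I(h):=\{t\in I_0\mid\bar a_t'h=m(h)\},\qquad P_J:=\operatorname{conv}\{\bar a_t,\ t\in J\},$$

and $s(x):=m(x-\bar x)+\delta_C(x)$.

Around $\bar x$, the sets $[s\le0]$ and $\mathcal F_{\bar a}(\bar b)$ coincide, and $\operatorname{dist}(\bar b,\mathcal F_{\bar a}^{-1}(x))=[s(x)]_+$. Since $m$ is continuous,

$$\partial s(x)=P_{I(x-\bar x)}+N_C(x).\tag{4}$$

Theorem 1 and the compactness of closed balls give

$$\operatorname{clm}\mathcal F_{\bar a}(\bar b,\bar x)=\operatorname{dist}_*(0,\mathcal O)^{-1},\qquad\mathcal O:=\operatorname*{Lim\,sup}_{x\to\bar x,\ s(x)>0}\partial s(x).\tag{5}$$

Here $\mathcal O$ is the closed set of all limits of sequences $u^r\in\partial s(x^r)$ with $x^r\to\bar x$ and $s(x^r)>0$.

### 3.1 The general formula for RHS perturbations

Given a frame $\mathbf d=(d_1,\dots,d_k)$, put $J_0:=I_0$ and define recursively

$$\alpha_i:=\max_{t\in J_{i-1}}\bar a_t'd_i,\qquad J_i:=\{t\in J_{i-1}\mid\bar a_t'd_i=\alpha_i\},\qquad i=1,\dots,k.$$

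Write $I(\mathbf d):=J_k$. Let $\mathcal D$ be the family of frames, of any length $k\le n$, such that

$$\alpha_1=\dots=\alpha_{k-1}=0<\alpha_k.$$

This family does not depend on $C$.

**Lemma 5.** *Suppose that $\alpha_1=\dots=\alpha_{k-1}=0$ and that $x^r$ satisfies (3). Then $I(x^r-\bar x)\subset J_k$ for large $r$. Moreover, $m(x^r-\bar x)$ and each $\bar a_t'(x^r-\bar x)$, $t\in J_k$, are of the form $\alpha_k\lambda_k^r+o(\lambda_k^r)$.*

**Proof.** If $t\in J_k$, then $\bar a_t'd_i=\alpha_i$ for all $i$, which gives the expansion of $\bar a_t'(x^r-\bar x)$. Any $\tau\in I_0\setminus J_k$ lies in $J_{i-1}\setminus J_i$ for some $i$, and then

$$(\bar a_\tau-\bar a_t)'(x^r-\bar x)=\lambda_i^r(\bar a_\tau'd_i-\alpha_i)+o(\lambda_i^r)<0$$

for large $r$. Hence the maximum defining $m(x^r-\bar x)$ is attained only in $J_k$. ∎

**Theorem 2.** *For every closed convex set $C\subset\mathbb R^n$,*

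$$\mathcal O=\bigcup_{\mathbf d\in\mathcal D}\big(P_{I(\mathbf d)}+N_C(\bar x;\mathbf d)\big).\tag{6}$$

*Consequently,*

$$\operatorname{clm}\mathcal F_{\bar a}(\bar b,\bar x)=\Big(\inf_{\mathbf d\in\mathcal D}\operatorname{dist}_*\big(0,P_{I(\mathbf d)}+N_C(\bar x;\mathbf d)\big)\Big)^{-1},\tag{7}$$

*where the infimum is attained whenever it is finite. The mapping $\mathcal F_{\bar a}$ is calm at $(\bar b,\bar x)$ if and only if $0\notin P_{I(\mathbf d)}+N_C(\bar x;\mathbf d)$ for every $\mathbf d\in\mathcal D$.*

**Proof.** We start with '$\subset$'. Let $u^r\in\partial s(x^r)$, with $u^r\to u$, $x^r\to\bar x$ and $s(x^r)>0$. Then $x^r\in C$ and $m(x^r-\bar x)>0$. By (4),

$$u^r=p^r+v^r,\qquad p^r\in P_{I(x^r-\bar x)},\quad v^r\in N_C(x^r).$$

After passing to a subsequence, $p^r\to p$ and $v^r\to v$. By Lemma 2 we may also assume that $x^r-\bar x=\sum_{i=1}^q\lambda_i^rd_i$ for a frame $(d_1,\dots,d_q)$, with coefficients as in (3).

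The numbers $\alpha_1,\dots,\alpha_q$ of this frame cannot all vanish. If they did, Lemma 5 would show that $m(x^r-\bar x)$ is attained in $J_q$, where $\bar a_t'(x^r-\bar x)=0$. Let $k$ be the first index with $\alpha_k\ne0$, and put $\mathbf d=(d_1,\dots,d_k)$. Then $x^r\to_{\mathbf d}\bar x$, so $v\in N_C(\bar x;\mathbf d)$. Lemma 5 gives $\alpha_k>0$ and $p\in P_{I(\mathbf d)}$. Thus $\mathbf d\in\mathcal D$, and $u=p+v$ lies in the corresponding term.

To prove '$\supset$', take $\mathbf d\in\mathcal D$ and $p\in P_{I(\mathbf d)}$. Let $v=\lim v^r$, with $v^r\in N_C(x^r)$ and $x^r\to_{\mathbf d}\bar x$. The vector $p+v^r$ need not belong to $\partial s(x^r)$, because $I(x^r-\bar x)$ may be smaller than $I(\mathbf d)$. However, Lemma 5 gives

$$0\le\varepsilon^r:=m(x^r-\bar x)-p'(x^r-\bar x)=o(\lambda_k^r).$$

For every $x\in C$,

$$s(x)\ge p'(x-\bar x)=s(x^r)+p'(x-x^r)-\varepsilon^r\ge s(x^r)+(p+v^r)'(x-x^r)-\varepsilon^r.$$

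Hence $p+v^r\in\partial_{\varepsilon^r}s(x^r)$. Lemma 3 provides $y^r\to_{\mathbf d}\bar x$ and $w^r\in\partial s(y^r)$ with $w^r\to p+v$. Since $\alpha_k>0$, Lemma 5 shows that $s(y^r)>0$ for large $r$. Therefore $p+v\in\mathcal O$.

The remaining assertions follow from (5), (6) and the closedness of $\mathcal O$. ∎

**Remark 1.** Lemma 5 and the second half of the proof identify the term of (6) indexed by $\mathbf d$ with the set of limits of subgradients of $s$ along sequences $x^r\to_{\mathbf d}\bar x$. For length one, this set is the directional limiting subdifferential of $s$. By Lemma 4, it equals $P_{I(d)}+(N_C(\bar x)\cap d^\perp)$ when $d\in T_C(\bar x)$. So the union proposed in [7, Remark 2] leads back to the right-hand side of (2), whatever $C$ is. That expression is always a lower estimate of the modulus.

### 3.2 Optimality of the formula

We first show that (2) itself admits no weaker assumption on $C$, if it is to hold at all points and for all systems.

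**Proposition 1.** *If $R_C(\bar x)$ is not closed, there is a finite system, active at $\bar x$, for which $\mathcal F_{\bar a}$ is not calm at $(\bar b,\bar x)$ while the right-hand side of (2) is finite.*

**Proof.** Take $e\in T_C(\bar x)\setminus R_C(\bar x)$. Choose nonzero vectors $\bar a_t$ with $[m\le0]=\mathbb R_+e$, and put $\bar b_t=\bar a_t'\bar x$. Then $\mathcal F_{\bar a}(\bar b)=\{\bar x\}$. There are points $x^r=\bar x+\lambda^re+o(\lambda^r)$ in $C$, with $\lambda^r\downarrow0$. They satisfy $[s(x^r)]_+=o(\lambda^r)$, so calmness fails.

By Hoffman's lemma [15], there is $\kappa>0$ such that each $d$ with $m(d)>0$ admits $z\in\mathbb R_+e$ with $\|d-z\|\le\kappa m(d)$. Every $u\in P_{I(d)}+(N_C(\bar x)\cap d^\perp)$ satisfies $u'd=m(d)$ and $u'z\le0$. Hence

$$m(d)\le u'(d-z)\le\kappa\|u\|_*m(d),$$

and the right-hand side of (2) is at most $\kappa$. ∎

**Theorem 3.** *Let $n\ge3$ and $0<\varepsilon<1$, and use the Euclidean norm. There are a single constraint $\bar a'x\le0$ and closed convex sets $C^+$ and $C^-$, each containing $\bar x=0$ and a point with $\bar a'x<0$, such that:*

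(i) *Around $0$, each set is described by $n-1$ convex $C^\infty$ inequalities with linearly independent gradients. The two descriptions have the same Taylor series at $0$, and $R_{C^+}(0)=R_{C^-}(0)$.*

(ii) *The modulus $\operatorname{clm}\mathcal F_{\bar a}(0,0)$ equals $1/\varepsilon$ for $C^+$, and is less than $1$ for $C^-$.*

(iii) *For $C^+$, restricting (7) to frames of length at most $n-1$ gives a value less than $1$.*

**Proof.** Let $\theta(\tau)=e^{-1/\tau^2}$, with $\theta(0)=0$, and define

$$g_i(\tau)=\tau^{2(i-1)}\quad(2\le i\le n-1),\qquad g_n^\pm=\frac1\varepsilon\Big(\sum_{i=2}^{n-1}g_i\mp\theta\Big).$$

Both functions $g_n^\pm$ are convex on some interval $[-\delta,\delta]$, since their second derivative at $0$ is positive. Writing $g_n$ for $g_n^\pm$, put

$$C^\pm=\{x\mid|x_1|\le\delta,\ x_i\ge g_i(x_1),\ 2\le i\le n\},\qquad\bar a=(0,1,\dots,1,-\varepsilon)'.$$

Let $e_1,\dots,e_n$ be the canonical basis. Then $e_n\in C^\pm$ and $\bar a'e_n<0$.

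All derivatives of $\theta$ vanish at $0$. Each $g_i(\tau)$ is $o(\tau)$ and is positive for small $\tau\ne0$. Hence both cones of feasible directions equal

$$\{d\mid d_2,\dots,d_n>0\}\cup\{d\mid d_1=0,\ d_2,\dots,d_n\ge0\}.$$

This proves (i).

For $x\in C^\pm$ near $0$, let $V=\{i\ge2\mid x_i=g_i(x_1)\}$. The normal cone at $x$ is generated by the vectors $g_i'(x_1)e_1-e_i$, $i\in V$. Along a sequence tending to $0$ with $V$ constant, the limits of subgradients of $s$ therefore form the set $\bar a+\operatorname{cone}\{-e_i,\ i\in V\}$. Its distance to the origin is

$$\big(\varepsilon^2+\operatorname{card}(\{2,\dots,n-1\}\setminus V)\big)^{1/2}.\tag{8}$$

Call $x$ a *ridge point* if $V\supset\{2,\dots,n-1\}$. The number (8) equals $\varepsilon$ for ridge points, and is at least $\sqrt{1+\varepsilon^2}$ for all other points. At a ridge point of $C^\pm$,

$$\bar a'x\le\pm\theta(x_1),\tag{9}$$

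with equality if $x_n=g_n(x_1)$. So $C^+$ has ridge points with $\bar a'x>0$ arbitrarily close to $0$, whereas $C^-$ has none. Now (5) gives (ii).

For (iii), it suffices to exclude sequences of ridge points $x^r\to_{\mathbf d}0$ in $C^+$, where $\mathbf d\in\mathcal D$ has length $k\le n-1$. For such a sequence, Lemma 5 and (9) give $x_1^r\ne0$ for large $r$, and $\lambda_k^r=O(\theta(x_1^r))$. Since $k-1\le n-2$, there is $c\ne0$ with $c_n=0$ that is orthogonal to the first $k-1$ vectors of $\mathbf d$. By (3),

$$c_1x_1^r+\sum_{i=2}^{n-1}c_i(x_1^r)^{2(i-1)}=c'x^r=O(\lambda_k^r)=O(\theta(x_1^r)).$$

This is impossible, because the left-hand side is a nonzero polynomial in $x_1^r\to0$. ∎

Thus a formula valid for all $C$ has to use more than feasible directions and derivatives at $\bar x$. The next subsection and Section 4 give cases in which feasible directions suffice.

### 3.2bis The case of a smooth tangent cone

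Let $C=\Pi\cap G$, where $\Pi=\{x\mid c_j'x\le\gamma_j,\ j\in U\}$ is a polyhedron and $G$ is a closed convex set with $\Pi\cap\operatorname{int}G\ne\emptyset$. Then $N_C(x)=N_\Pi(x)+N_G(x)$ for $x\in C$, by [21, Theorem 23.8]. In this subsection, $R$, $T$ and $N$ denote the cones of $G$ at $\bar x$. Consider the condition

$$\dim(N\cap d^\perp)\le1\quad\text{for all }d\in T\setminus\{0\}.\tag{10}$$

It holds if $G$ has at most one supporting hyperplane at $\bar x$, and it always holds if $n\le2$. Since $N$ is pointed, (10) says that each $N\cap d^\perp$ is $\{0\}$ or a ray.

Let $U_0$ be the set of indices of $\Pi$ active at $\bar x$. For $\emptyset\ne J\subset I_0$ and $V\subset U_0$, define

$$\begin{aligned}
K_{J,V}&:=\{d\mid\bar a_t'd=m(d)\ge0,\ t\in J;\ \ c_j'd=0,\ j\in V;\ \ c_j'd\le0,\ j\in U_0\},\\
Q_{J,V}&:=\{d\in K_{J,V}\cap R\mid m(d)>0\},\\
B_{J,V}&:=P_J+\operatorname{cone}\{c_j,\ j\in V\},\\
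\Delta_{J,V}&:=\Big(\operatorname{cl}(Q_{J,V}\cap\operatorname{bd}T)\cup\big(\operatorname{cl}Q_{J,V}\cap\operatorname{cl}(K_{J,V}\setminus R)\big)\Big)\setminus\{0\}.
\end{aligned}$$

The cone $K_{J,V}$ is polyhedral, and $m$ is linear on it. Let $\mathcal I$ be the finite family of pairs with $Q_{J,V}\ne\emptyset$.

**Theorem 4.** *Let $C=\Pi\cap G$ with $\Pi\cap\operatorname{int}G\ne\emptyset$, and assume (10). Then*

$$\mathcal O=\bigcup_{(J,V)\in\mathcal I}\Big(B_{J,V}\cup\bigcup_{d\in\Delta_{J,V}}\big(B_{J,V}+(N\cap d^\perp)\big)\Big),\tag{11}$$

*and $\operatorname{clm}\mathcal F_{\bar a}(\bar b,\bar x)$ is the reciprocal of the dual distance from the origin to this set.*

**Proof.** We omit the subscripts $J,V$ once a pair is fixed.

'$\supset$'. Fix $(J,V)\in\mathcal I$. If $h\in K$ is small, $m(h)>0$ and $\bar x+h\in G$, then $\bar x+h\in C$ and

$$B+N_G(\bar x+h)\subset\partial s(\bar x+h).\tag{12}$$

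Small multiples of an element of $Q$ therefore give $B\subset\mathcal O$.

Now take $d\in\Delta$, with $|d|=1$. We construct $h^r\in K$ such that

$$h^r\to0,\qquad h^r/|h^r|\to d,\qquad m(h^r)>0,\qquad\bar x+h^r\in\operatorname{bd}G.$$

If $d=\lim d^r$ with $d^r\in Q\cap\operatorname{bd}T$, take $h^r=\lambda^rd^r$, with $\lambda^r\downarrow0$ so small that $\bar x+h^r\in G$. These points are not interior to $G$, because $d^r\notin\operatorname{int}T$.

Otherwise, $d$ is the limit of vectors $d^r\in Q\cap\operatorname{int}T$, and also of vectors $e^r\in K\setminus R$. By Lemma 1(iii), choose $\lambda^r\downarrow0$ with $\bar x+\lambda^rd^r\in\operatorname{int}G$. Since $\bar x+\lambda^re^r\notin G$, the open segment joining these two points contains a point $\bar x+h^r$ of $\operatorname{bd}G$. We have $m(h^r)>0$ because $m$ is linear and nonnegative on $K$.

In both cases, pick unit vectors $v^r\in N_G(\bar x+h^r)$. By Lemma 4, a subsequence converges to a unit vector of $N\cap d^\perp$. This vector generates $N\cap d^\perp$, by (10). Passing to the limit in (12) gives $B+(N\cap d^\perp)\subset\mathcal O$.

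'$\subset$'. Let $u^r\in\partial s(\bar x+h^r)$, with $u^r\to u$, $h^r\to0$ and $m(h^r)>0$. We may assume that $J=I(h^r)$ and the set $V\subset U_0$ of indices of $\Pi$ active at $\bar x+h^r$ are constant, and that $h^r/|h^r|\to d$. Then $h^r\in Q$, and $u^r=w^r+v^r$ with $w^r\in B$ and $v^r\in N_G(\bar x+h^r)$. If $v^r=0$ infinitely often, then $u\in B$, since $B$ is closed. So assume $v^r\ne0$ for all $r$.

The sequence $v^r$ is bounded. Otherwise, normalization would produce a unit vector $v\in N$ with $-v\in N_\Pi(\bar x)$, which would separate $\Pi$ from $G$ and contradict $\Pi\cap\operatorname{int}G\ne\emptyset$. Lemma 4 now gives $u\in B+(N\cap d^\perp)$.

It remains to check that $d\in\Delta$. Since $d\in\operatorname{cl}Q$, only the case $d\notin\operatorname{cl}(K\setminus R)$ needs attention. In that case, $K\cap Z\subset R$ for a small cube $Z$ centered at $d$. The polyhedral cone generated by $K\cap Z$ lies in $R$ and contains $h^r$ for large $r$. Lemma 1(i) gives $\bar x+2h^r\in G$ for large $r$, and Lemma 1(ii) gives $0\ne v^r\in N\cap(h^r)^\perp$. Hence $h^r\in Q\cap\operatorname{bd}T$, and $d\in\Delta$. ∎

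For $G=\mathbb R^n$ this is [7, Theorem 4]. A planar closed convex set is either polyhedral or has interior points, so Theorem 4 covers all such sets. Together with Theorem 3, this shows that $R_C(\bar x)$ and the active coefficients determine the modulus for all $C\subset\mathbb R^n$ if and only if $n\le2$.

**Corollary 1.** *Let $C=\Pi\cap G$ with $\Pi\cap\operatorname{int}G\ne\emptyset$ and $N=\mathbb R_+\nu$, $\nu\ne0$. Let $\mathcal I^*$ consist of the pairs in $\mathcal I$ for which $Q_{J,V}\cap\nu^\perp\ne\emptyset$ or $K_{J,V}\not\subset R$. Then $\mathcal O$ is the finite union of polyhedra*

$$\mathcal O=\bigcup_{(J,V)\in\mathcal I}B_{J,V}\ \cup\bigcup_{(J,V)\in\mathcal I^*}(B_{J,V}+\mathbb R_+\nu).$$

**Proof.** Since $\operatorname{int}T\subset R$, we have $\Delta\subset\operatorname{bd}T=\nu^\perp$. So it suffices to show that a pair in $\mathcal I$ has $\Delta\ne\emptyset$ exactly when it belongs to $\mathcal I^*$. The only point that is not immediate is that $K\not\subset R$ implies $\Delta\ne\emptyset$.

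Take $d\in Q$ and $e\in K\setminus R$. The segment $[d,e]$ avoids the origin. It is covered by the closed sets $\operatorname{cl}Q$ and $\operatorname{cl}(K\setminus R)$, and meets both. By connectedness, it meets their intersection. ∎

The inclusion $K_{J,V}\subset R$ can be tested on finitely many generators. Theorem 3 with $n=3$ shows that no formula in terms of feasible directions extends this corollary to intersections of two smooth sets.

**Example 1.** In Euclidean $\mathbb R^3$, let $C=G=\{x\mid x_2-2x_1+x_3^2\le0\}$ and $\bar x=0$, with perturbed constraints $x_1\le0$ and $x_2\le0$. The Slater condition holds, and $\nu=(-2,1,0)'$. For $J=\{1,2\}$, we have $(1,1,0)'\in Q_{J,\emptyset}$ and $e_3\in K_{J,\emptyset}\setminus R$. Hence $\mathcal O=\operatorname{conv}\{e_1,e_2\}+\mathbb R_+\nu$, whose element of least norm is $(1/5,2/5,0)'$. The modulus is $\sqrt5$, whereas (2) gives $\sqrt2$.

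### 3.3 Perturbing both sides of the system

The passage to full perturbations in [9, Theorem 5] and [7, Theorem 5] does not depend on polyhedrality. We record it for completeness.

**Theorem 5.** *For every closed convex set $C\subset\mathbb R^n$,*

$$\operatorname{clm}\mathcal F((\bar a,\bar b),\bar x)=(\|\bar x\|+1)\operatorname{clm}\mathcal F_{\bar a}(\bar b,\bar x)=\frac{\|\bar x\|+1}{\inf_{\mathbf d\in\mathcal D}\operatorname{dist}_*\big(0,P_{I(\mathbf d)}+N_C(\bar x;\mathbf d)\big)}.$$

**Proof.** A perturbation of size $\eta$ decreases each $\bar a_t'x-\bar b_t$ by at most $\eta(\|x\|+1)$, and this decrease can be attained for all $t$ simultaneously. Therefore

$$\operatorname{dist}((\bar a,\bar b),\mathcal F^{-1}(x))=\frac{\operatorname{dist}(\bar b,\mathcal F_{\bar a}^{-1}(x))}{\|x\|+1},$$

both sides being infinite outside $C$. Use the second description of the modulus in Subsection 2.2, the continuity of the norm, and (7). ∎

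## 4 On conic and pointwise abstract constraints

Semidefinite cones do not satisfy (10) in general. To treat them, we move a point to a face of low dimension without changing the values of the linear constraints.

For a closed convex set $X$ and $x\in X$, let $L_X(x):=R_X(x)\cap(-R_X(x))$. This is the linear space parallel to the smallest face of $X$ containing $x$. The next lemma adds to the extreme point argument of [2, 11, 20] the fact that the new point can be kept close to $\bar x$.

**Lemma 6.** *Let $X\subset\mathbb R^q$ be closed and convex, let $\bar x\in X$, and let $A$ be a linear map on $\mathbb R^q$. Put $\rho:=\operatorname{rank}A-\dim A(L_X(\bar x))$. For each $h\in R_X(\bar x)$ and all small $\lambda>0$, there are points $x_\lambda\in X$ such that*

$$A(x_\lambda-\bar x)=\lambda Ah,\qquad\dim L_X(x_\lambda)\le\dim L_X(\bar x)+\rho,\qquad\lim_{\lambda\downarrow0}x_\lambda=\bar x.$$

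**Proof.** Assume $\bar x=0$ and write $L=L_X(0)$. If $Ah=0$, take $x_\lambda=0$. Otherwise, choose a linear complement $W$ of $L\cap\ker A$ that contains $h$. For small $\lambda$, the compact convex set

$$\Phi_\lambda:=\{x\in X\cap W\mid Ax=\lambda Ah,\ |x|\le1\}$$

contains $\lambda h$. By the theorems of Minkowski and Carathéodory, $\lambda h$ is a convex combination of at most $q+1$ extreme points of $\Phi_\lambda$. One of them, $x_\lambda$, has weight at least $\beta:=1/(q+1)$. Thus

$$\lambda h=\beta x_\lambda+(1-\beta)z_\lambda\quad\text{for some }z_\lambda\in\Phi_\lambda.$$

Let $(x,z)$ be a cluster point of $(x_\lambda,z_\lambda)$ as $\lambda\downarrow0$. Then $x,z\in X\cap W\cap\ker A$ and $\beta x+(1-\beta)z=0$. Hence $x\in L\cap W\cap\ker A=\{0\}$. This proves $x_\lambda\to0$.

In particular, $|x_\lambda|<1$ for small $\lambda$. Extremality then forces $L_X(x_\lambda)\cap W\cap\ker A=\{0\}$, and so

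$$\dim L_X(x_\lambda)\le\operatorname{codim}W+\operatorname{rank}A=\dim(L\cap\ker A)+\operatorname{rank}A=\dim L+\rho.\qquad∎$$

We say that $X$ is *$\rho$-round* at $\bar x$ if $\operatorname{dist}_*(v,N_X(x^r))\to0$ for every $v\in N_X(\bar x)$ and every sequence $x^r\to\bar x$ in $X$ with $\dim L_X(x^r)\le\dim L_X(\bar x)+\rho$.

We say that $X$ is *locally conic* at $\bar x$ if it coincides with $\bar x+T_X(\bar x)$ around $\bar x$. Every closed convex cone is locally conic at the origin. So is a locally polyhedral set at each of its points, by Lemma 1(i), since its cones of feasible directions are polyhedral (see [7, Subsection 3.1]).

Consider now a product $C=C_0\times C_1\times\dots\times C_l$ of closed convex sets. Subscripts denote blocks. Let $A_i$ be the restriction of the map $h\mapsto(\bar a_t'h)_{t\in I_0}$ to block $i$, and put

$$\rho_i:=\operatorname{rank}A_i-\dim A_i(L_{C_i}(\bar x_i)),\qquad M(h):=\big(N_{C_0}(\bar x_0)\cap h_0^\perp\big)\times\prod_{i\ge1}N_{C_i}(\bar x_i).$$

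**Theorem 6.** *Assume that $C_0$ is locally conic at $\bar x_0$, and that $C_i$ is $\rho_i$-round at $\bar x_i$ for $i=1,\dots,l$. Then*

$$\mathcal O=\operatorname{cl}\bigcup_{h\in R_C(\bar x),\ m(h)>0}\big(P_{I(h)}+M(h)\big),$$

*and consequently*

$$\operatorname{clm}\mathcal F_{\bar a}(\bar b,\bar x)=\Big(\inf_{h\in R_C(\bar x),\ m(h)>0}\operatorname{dist}_*\big(0,P_{I(h)}+M(h)\big)\Big)^{-1}.\tag{13}$$

**Proof.** '$\supset$'. Take $h\in R_C(\bar x)$ with $m(h)>0$, together with $p\in P_{I(h)}$ and $v\in M(h)$. For $i\ge1$, Lemma 6 and roundness provide $x_{i,\lambda}\in C_i$ and $v_{i,\lambda}\in N_{C_i}(x_{i,\lambda})$ such that

$$A_i(x_{i,\lambda}-\bar x_i)=\lambda A_ih_i,\qquad(x_{i,\lambda},v_{i,\lambda})\to(\bar x_i,v_i)\ \text{ as }\lambda\downarrow0.\tag{14}$$

For $i=0$ the same holds with $x_{0,\lambda}=\bar x_0+\lambda h_0$ and $v_{0,\lambda}=v_0$, by Lemma 1(ii). The assembled point $x_\lambda$ satisfies $s(x_\lambda)=\lambda m(h)>0$ and $I(x_\lambda-\bar x)=I(h)$. Hence $p+v_\lambda\in\partial s(x_\lambda)$, and $p+v\in\mathcal O$. The inclusion follows since $\mathcal O$ is closed.

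'$\subset$'. Let $u^r=p^r+v^r\in\partial s(\bar x+h^r)$ be decomposed as in (4), with $u^r\to u$, $h^r\to0$ and $m(h^r)>0$. We may assume that $p^r\to p$ and $v^r\to v\in N_C(\bar x)$. Since $C_0$ is locally conic, $\bar x_0+2h_0^r\in C_0$ for large $r$. Lemma 1(ii) then gives

$$\tilde u^r:=p^r+(v_0^r,v_1,\dots,v_l)\in P_{I(h^r)}+M(h^r).\tag{15}$$

Finally, $h^r\in R_C(\bar x)$ and $\tilde u^r\to u$. ∎

The case $l=0$ contains (2), and is an extended-valued counterpart of the exactness result in [17]. The new feature is that each round block contributes its whole normal cone.

If the block $C_0$ is absent, (13) becomes a finite formula:

$$\operatorname{clm}\mathcal F_{\bar a}(\bar b,\bar x)=\Big(\min_{J\in\mathcal J}\operatorname{dist}_*\big(0,P_J+N_C(\bar x)\big)\Big)^{-1}.\tag{16}$$

Here $\mathcal J$ is the family of nonempty sets $J\subset I_0$ for which the following convex system in $(x,\sigma)$ is consistent:

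$$x\in C,\qquad\sigma>0,\qquad\bar a_t'x-\bar b_t=\sigma\ \ (t\in J),\qquad\bar a_t'x-\bar b_t\le\sigma\ \ (t\in I_0).$$

**Corollary 2.** *Formula (13) holds if $C_0$ is locally conic at $\bar x_0$ and each of the other blocks is one of the following:*

(a) *a cone of real positive semidefinite matrices, with $\rho_i\le\operatorname{rank}\bar x_i$;*

(b) *a second-order cone in $\mathbb R^{q}$, $q\ge3$, with $\bar x_i\ne0$ and $\rho_i\le q-2$.*

*If $C_0$ is absent, (16) holds.*

**Proof.** (a) Let $k=\operatorname{rank}\bar x_i$. The smallest face containing a matrix of rank $j$ has dimension $j(j+1)/2$, and matrices close to $\bar x_i$ have rank at least $k$. Passing from rank $k$ to rank $k+1$ raises this dimension by $k+1>\rho_i$. So any sequence $x^r$ in the definition of $\rho_i$-roundness eventually has rank $k$. The orthogonal projections $E^r$ onto $\ker x^r$ then converge to the projection $E$ onto $\ker\bar x_i$. A normal $v$ at $\bar x_i$ is negative semidefinite with $v=EvE$. Hence $E^rvE^r$ is normal at $x^r$ and converges to $v$.

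(b) At an interior point the only normal is zero. At a nonzero boundary point, $\dim L_{C_i}(\bar x_i)=1$, so the dimension bound excludes interior points $x^r$. The unit normal is continuous on the boundary away from the origin. ∎

Condition (a) holds, in particular, if the number of linearly independent active constraints does not exceed $k=\operatorname{rank}\bar x_i$. If $A_i$ is injective on $L_{C_i}(\bar x_i)$, it reads $\operatorname{rank}A_i<(k+1)(k+2)/2$. The next example shows that the bound on $\rho_i$ cannot be increased.

**Example 2.** Let $C$ be the semidefinite cone of order $q=k+1\ge2$, and let $\bar x=\operatorname{diag}(1,\dots,1,0)$. Consider the constraints $\pm x_{jq}\le0$, $j\le k$, and $x_{qq}\le0$. Here $\rho=k+1$. Replacing the last row and column of $x\in C$ by zeros produces a feasible matrix at distance $O(s(x))$, so $\mathcal F_{\bar a}$ is calm.

On the other hand, the matrix $\bar x+e_qe_q'$ shows that the index of the last constraint forms a set of $\mathcal J$. Since $-e_qe_q'\in N_C(\bar x)$, the right-hand side of (16) is $+\infty$.

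For pointwise constraints over a nonatomic measure, no rank condition is needed. Let $(\Omega,\mu)$ be a finite nonatomic measure space, let $1<p<\infty$, and put

$$C_{l+1}:=\{y\in L^p(\Omega;\mathbb R^q)\mid y(\omega)\in Y(\omega)\ \text{a.e.}\},$$

where the sets $Y(\omega)\subset\mathbb R^q$ are closed and convex. The variable now ranges over $\mathbb R^n\times L^p(\Omega;\mathbb R^q)$, with any norm inducing the product topology, and the $\bar a_t$ are continuous linear functionals. We use Lyapunov's theorem [18]: the range of a finite nonatomic vector measure with values in a finite-dimensional space is convex.

**Theorem 7.** *Let $C=C_0\times\dots\times C_l\times C_{l+1}$, where $C_0,\dots,C_l$ satisfy the assumptions of Theorem 6 and $C_{l+1}$ is as above. Then (13) holds, with $N_{C_{l+1}}(\bar x_{l+1})$ included as a factor of $M(h)$. If $C_0$ is absent, (16) holds.*

**Proof.** Let $\gamma$ be the infimum in (13). Formula (4) remains valid. By Theorem 1, we have to show that

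$$\gamma=\ell:=\liminf_{x\to\bar x,\ s(x)>0}\operatorname{dist}_*(0,\partial s(x)).$$

We first establish (14) for $i=l+1$. Write $h_i=\beta(y-\bar x_i)$, with $y\in C_i$ and $\beta\ge0$. Apply Lyapunov's theorem to the vector measure

$$S\mapsto\big(\mu(S),\,A_i(1_S(y-\bar x_i))\big).$$

For $\lambda\beta\le1$ it provides a set $S_\lambda$ on which this measure takes $\lambda\beta$ times its value on $\Omega$. Put

$$x_{i,\lambda}:=\bar x_i+1_{S_\lambda}(y-\bar x_i)\in C_i,\qquad v_{i,\lambda}:=1_{\Omega\setminus S_\lambda}v_i.$$

For each $z\in C_i$, the function $\bar x_i+1_{\Omega\setminus S_\lambda}(z-\bar x_i)$ belongs to $C_i$. Therefore

$$\langle v_{i,\lambda},z-x_{i,\lambda}\rangle=\langle v_i,1_{\Omega\setminus S_\lambda}(z-\bar x_i)\rangle\le0,$$

and $v_{i,\lambda}$ is normal at $x_{i,\lambda}$. Since $\mu(S_\lambda)\to0$, and both $p$ and its conjugate exponent are finite, (14) holds with convergence in norm. The first part of the proof of Theorem 6 now gives $\ell\le\gamma$.

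For the converse, suppose $\ell<\infty$. Take $u^r=p^r+v^r\in\partial s(\bar x+h^r)$ with $h^r\to0$, $m(h^r)>0$ and $\|u^r\|_*\to\ell$. By reflexivity, we may assume that $v^r$ converges weakly to some $v$, and $v\in N_C(\bar x)$ because $h^r\to0$ in norm. The vectors $p^r$ and $v_0^r$ are bounded in finite-dimensional spaces, so we may also assume that they converge in norm.

Let $u$ be the weak limit of $u^r$. The vectors $\tilde u^r$ of (15), completed with the block $v_{l+1}$, converge to $u$ in norm and satisfy $\|\tilde u^r\|_*\ge\gamma$ for large $r$. By weak lower semicontinuity of the norm, $\gamma\le\|u\|_*\le\ell$. ∎

## 5 Conclusions

Theorems 2 and 5 remove the local polyhedrality assumption from the computation of the calmness modulus of (1). The formula of [7] is the part of the general expression that comes from frames of length one. The other frames account for curvature of $C$ along directions in which the residual does not grow to first order. They can change the modulus by an arbitrarily large factor, even under the Slater condition.

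The cones $N_C(\bar x;\mathbf d)$ are defined through limits, and we do not claim a finite procedure to evaluate them for arbitrary $C$. By Theorem 3, neither feasible directions nor derivatives at $\bar x$ can replace them in general when $n\ge3$. Finite formulas are available in the cases of Corollary 1 and of (16). For semidefinite cones outside these explicit cases, Theorem 2 still gives the exact value, but we have not obtained a closed form.
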